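# A Harmonic Mean Law for the Connected Variables of Biconvex Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The **GOP** algorithm solves $2^k$ subproblems per iteration on a biconvex program with $k$ *connected* variables. This paper asks how small $k$ can be made by reformulation, and at what cost in the other block of variables. Let $\varphi$ be a $C^2$ function on a convex body, and let $r\ge1$ be the largest number of negative eigenvalues of its Hessian. We consider exact biconvex reformulations of its minimization in which $k$ variables of one block interact with $l$ variables of the other. Mixed difference quotients must be bounded, and the constraints must admit an exact penalty. Further variables and arbitrary compact convex sets are allowed.

Every such reformulation is shown to satisfy $1/k+1/l\le 2/r$. Conversely, if $\varphi$ is quadratic or generic, every pair satisfying the strict inequality is attained. For these functions the least number of connected variables is therefore $\lfloor r/2\rfloor+1$, and it is also attained with a linear objective, bilinear constraints and $l=O(r^4)$. With semialgebraic data, both $k$ and $l$ must be at least $r$. The cases of equality other than $k=l=r$ are left open.

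**Keywords:** Global Optimization, Biconvex Programming, Connected Variables, Extended Formulations.

## 1 Introduction

Many deterministic methods for nonconvex programming first rewrite the problem so that its nonconvexity is confined to a few variables. In the **GOP** algorithm of Floudas and Visweswaran (1990), transformation variables are added and the variables are split into blocks $x$ and $y$, so that fixing either block leaves a convex problem. An $x$ variable is *connected* if its coefficient in the linearized Lagrange function depends on $y$. One relaxed dual problem is solved for each combination of bounds of these variables, and those authors single out their number as the measure of computational effort. That number depends on the formulation, so it is natural to ask for its minimum over all formulations of a given problem.

The earlier work closest to this question includes:

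(i) Optimal duplication of variables. Hansen and Jaumard (1992) minimized the number of complicating variables, or of added variables, when a quadratic program is made bilinear by duplication. The answers are parameters of a graph.

(ii) General transformations. Liu and Floudas (1993) brought smooth problems in $n$ variables to biconvex form with $n$ interacting variables in each block. Zlobec (2005) weakened the smoothness required.

(iii) Low rank structure. A quadratic function with $r$ negative eigenvalues can be treated with $r$ nonconvex variables (e.g. Konno *et al*, 1997).

(iv) Lower bounds on the number of *integer* variables in extended formulations (Cevallos *et al*, 2018; Lubin *et al*, 2022).

These results suggest that $r$ connected variables are needed, but none of them bounds that number from below over all continuous reformulations. For the class defined in section 2, and for quadratic or generic objectives, about half as many turn out to suffice. The saving has to be paid for in the other block: the harmonic mean of the two counts can never be less than $r$, and any pair whose harmonic mean exceeds $r$ is possible.

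Several ingredients have precedents. The lower bound starts from a midpoint argument like that of Lubin *et al* (2022), and continues with an entropy inequality over all scales. Packing many digits into one nonconvex variable is a device of the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996). Redistributing digits among coordinates is the classical way to map one cube onto another; see Badger and Palmer (2026) for sharp Hölder results. Gluing directionally convex functions by maxima is standard in the study of their hulls (e.g. Matoušek, 2001). The bilinear construction uses the low approximate rank of the comparison matrix (Alon *et al*, 2013), and was suggested by rough vertical curves in the Heisenberg group (Kozhevnikov, 2011; Antonelli and Young, 2024).

Section 2 states the problem and section 3 gives an example. Section 4 collects the properties on which the results rest, and section 5 describes three reformulations. The theorems are proved in section 6 and applied to the example in section 7. The longer proofs of properties are in Appendix A, and two lemmas are in Appendix B.

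## 2 Problem Statement

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. Let $W\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\varphi$ be $C^2$ near $W$. The *index* $r$ is the largest number of negative eigenvalues of $\nabla^2\varphi(w)$ for $w\in W$. It is assumed that $r\ge1$.

The function $\varphi$ is called *regular* if it is quadratic, or if its Hessian has at least $n-r$ positive eigenvalues everywhere on $W$. The second condition always holds when $r=n$. It is also generic: it is open in the $C^2$ topology, and it holds for $\varphi+\delta|w|^2$ for all small $\delta>0$. The negative eigenspace may vary with $w$.

### 2.1 Reformulations

Consider a problem

$$\min\ f(x,y)\quad\text{subject to}\quad g(x,y)\le0,\quad h(x,y)=0,\quad x\in X,\quad y\in Y, \tag{1}$$

where $X$ and $Y$ are compact convex sets of any finite dimensions, and there are finitely many constraints. The functions are continuous and satisfy *Conditions (A)* of Floudas and Visweswaran (1990). That is, $f$ and $g$ are *biconvex* (convex in each block when the other is fixed), and $h$ is affine in each block. The data are not required to have a closed form. Write $\operatorname{viol}(x,y)=\|(g^+(x,y),h(x,y))\|$, which is zero if there are no constraints $g,h$.

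*Conditions (R)*

(a) There is an affine map $\pi:X\times Y\to W$ such that, for every $w\in W$,
$$\varphi(w)=\min\{f(x,y):\ (x,y)\text{ feasible},\ \pi(x,y)=w\}.$$

(b) There are subvectors $t\in\mathbb R^k$ of $x$ and $z\in\mathbb R^l$ of $y$, and a constant $L$, such that every $F$ among $f,g_i,h_i$ satisfies
$$|F(x,y)-F(x,\hat y)-F(\hat x,y)+F(\hat x,\hat y)|\le L\,\|t-\hat t\|\,\|z-\hat z\| \tag{2}$$
for all $x,\hat x\in X$ and $y,\hat y\in Y$.

(c) There is a constant $M\ge0$ such that $f+M\operatorname{viol}\ge\varphi\circ\pi$ on $X\times Y$.

**Definition:** Problem (1) is a *reformulation of type $(k,l)$* if (a) and (b) hold. It is *stable* if (c) holds as well.

For $C^2$ data, (b) holds when $t$ and $z$ list the variables that occur in some nonzero mixed derivative $\partial^2F/\partial x_i\partial y_j$. Thus $t$ consists of the connected variables, and $z$ of the variables to which they are connected.

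The question addressed in this paper is the following: *for which pairs $(k,l)$ does $\varphi$ have a stable reformulation?*

### 2.2 The role of stability

Condition (c) follows from (a) when there are no constraints $g,h$. It also follows from the assumptions under which **GOP** is used. Recall that the *primal problem* is (1) with $y$ fixed.

**Property 1:** *A reformulation is stable in each of the following cases:*

*(i) The map $\pi$ depends only on $y$, and the primal problems for $y\in Y$ have uniformly bounded optimal multipliers.*

*(ii) For every $y\in Y$, some $x\in X$ has $g(x,y)<0$ and $h(x,y)=0$, and $0\in\operatorname{int}h(X,y)$.*

**Proof:** See Appendix A.

**Remark:** Without (c) the question is trivial. Let $\Gamma:[0,1]\to W$ be a continuous surjection. Take $X=[0,1]$, and let $Y$ be the convex hull of the points $(w,v,z,u)=(\Gamma(s),\varphi(\Gamma(s)),s,s^2)$. For a convex combination of these points, the constraint $x^2-2xz+u\le0$ says that the mean of $(s-x)^2$ is zero. Minimizing $v$ under this constraint is thus a reformulation of type $(1,1)$.

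## 3 Motivating Example

Consider the minimization of $\varphi(w)=-|w|^2$ over $W=[0,1]^7$. The identity

$$-|y|^2=\min_{x\in W}\ \big(|x|^2-2x\cdot y\big)$$

gives a stable reformulation of type $(7,7)$, with $128$ combinations of bounds.

There is a simple reason to expect this to be optimal. If two distinct points $w$ were represented with the same $t$, convexity would give their midpoint too small a value. Hence $t$ must determine $w$, which seems to require seven coordinates.

However, the nonconvexity between two points at distance $\delta$ is only of order $\delta^2$. It will be seen that this quantity must be covered by the *product* of the displacements of $t$ and $z$. A large displacement of $z$ can then make up for a very small displacement of $t$.

## 4 Mathematical Properties

### 4.1 A necessary inequality

Some interior point of $W$ has a Hessian with $r$ negative eigenvalues. Hence there are an affine map $\iota:[0,1]^r\to W$ and $\sigma>0$ such that

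$$\varphi\Big(\iota\big(\tfrac{v+\hat v}{2}\big)\Big)-\tfrac12\varphi(\iota v)-\tfrac12\varphi(\iota\hat v)\ \ge\ \sigma\|v-\hat v\|^2 . \tag{3}$$

Given a reformulation, choose for each $v$ a minimizer in Condition (R)(a) for $w=\iota v$. Denote its subvectors by $t(v)$ and $z(v)$.

**Property 2:** *Both $t(\cdot)$ and $z(\cdot)$ are injective. If the reformulation is stable, then*

$$4\sigma\|v-\hat v\|^2\le(1+M)L\,\|t(v)-t(\hat v)\|\,\|z(v)-z(\hat v)\|. \tag{4}$$

**Proof:** Let $(x,y)$ and $(\hat x,\hat y)$ be the two minimizers, let $(\bar x,\bar y)$ be their midpoint, and put $\kappa=\frac L4\|t-\hat t\|\|z-\hat z\|$. For $F$ among $f,g_i,\pm h_i$, biconvexity and (2) give

$$F(\bar x,\bar y)\le\tfrac14\big[F(x,y)+F(x,\hat y)+F(\hat x,y)+F(\hat x,\hat y)\big]\le\tfrac12\big[F(x,y)+F(\hat x,\hat y)\big]+\kappa .$$

So $\operatorname{viol}(\bar x,\bar y)\le\kappa$ and $f(\bar x,\bar y)\le\frac12\varphi(\iota v)+\frac12\varphi(\iota\hat v)+\kappa$. If $\kappa=0$, the midpoint is feasible, and (a) and (3) force $v=\hat v$. In the stable case, (c) and (3) give (4). □

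### 4.2 Reduction to strings of digits

Below, $\mathbb E$ is the mean under a finitely supported probability measure.

**Property 3:** *If $\varphi$ is regular, there are a compact set $S\subset W\times[0,1]^r$ that projects onto $W$, and $K>0$, such that*

$$\varphi(\mathbb Ew)-\mathbb E\varphi(w)\le K\,\mathbb E|\zeta-p|^2 \tag{5}$$

*for every such measure on the points $(w,\zeta)\in S$ and every $p\in\mathbb R^r$. If $W$ is semialgebraic, $S$ can be taken semialgebraic.*

**Proof:** See Appendix A.

**Illustration:** In the example, take $\zeta=w$ and $K=1$. The left side of (5) is the variance of $w$.

Fix an integer $B\ge2$. Let $\Sigma$ be the compact space of strings $\beta=(\beta_0,\beta_1,\dots)$ with digits in $\{0,\dots,B-1\}$. Let $\nu(\alpha,\beta)$ be the first place at which two strings differ, with $\nu(\beta,\beta)=\infty$. To *deal* $\beta$ into $m$ strings is to form $\beta^i=(\beta_{i-1+jm})_{j\ge0}$ for $i=1,\dots,m$.

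**Property 4:** *If $\varphi$ is regular, there are a compact set $\Omega\subset W\times\Sigma$ that projects onto $W$, and $K_B>0$, such that*

$$\varphi(\mathbb Ew)-\mathbb E\varphi(w)\le K_B\,\mathbb E\,B^{-2\nu(\alpha,\beta)/r} \tag{6}$$

*for every finitely supported probability measure on the points $(w,\beta)\in\Omega$ and every $\alpha\in\Sigma$.*

**Proof:** Deal $\beta$ into $r$ strings, and read them as the base $B$ expansions of the coordinates of a point $\omega(\beta)\in[0,1]^r$. The map $\omega$ is continuous and onto, and $\|\omega(\alpha)-\omega(\beta)\|\le B^{1-\nu(\alpha,\beta)/r}$. Take $\Omega=\{(w,\beta):(w,\omega(\beta))\in S\}$ and apply (5) with $p=\omega(\alpha)$. □

For an integer $N\ge4B$, put

$$[\beta]=\sum_{j\ge0}\beta_jN^{-j}\in[0,B],\qquad C=\{[\beta]:\beta\in\Sigma\}.$$

The digits after place $j$ contribute at most $N^{-j}/4$. Hence, if $\nu(\alpha,\beta)=j<\infty$, then $[\beta]-[\alpha]$ has the sign of $\beta_j-\alpha_j$, and between $[\alpha]$ and $[\beta]$ lies an open interval of length $N^{-j}/2$ that misses $C$.

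Finally, define $D_m\beta=([\beta^1],\dots,[\beta^m])$, where $\beta$ is dealt into $m$ strings.

### 4.3 Connecting the two blocks

The next property is the main construction. It ties together two dealings of the same string.

**Property 5:** *Let $1\le k\le l$ and $\theta>k/l$. There is an integer $R\ge4$, depending only on $k$, such that the following holds for all large $B$, with $N=RB$. There are a continuous function $G(t,z)$ on $[0,B]^k\times[0,B]^l$, a continuous convex function $\Psi(z)$, and $c>0$ such that:*

*(i) $G\ge0$, and $G(D_k\beta,D_l\beta)=0$ for all $\beta\in\Sigma$.*

*(ii) $G(t,z)-\Psi(z)$ is biconvex.*

*(iii) $G$ satisfies (2) for some $L$.*

*(iv) For $z=D_l\alpha$ and $\hat z=D_l\beta$,*
$$\tfrac12\Psi(z)+\tfrac12\Psi(\hat z)-\Psi\big(\tfrac{z+\hat z}2\big)\ge c\,N^{-(1+\theta)\nu(\alpha,\beta)/k}.$$

**Proof:** See Appendix A.

**Remark:** The graph of $G$ is a valley along $t=(z_1,\dots,z_k)$, with a well at each digit vector. Each well contains a small copy of the whole graph, in which $t$ is matched with the next $k$ coordinates of $z$ in cyclic order. At every stage the scale of $t$ shrinks by $N$, while the scale of a coordinate of $z$ shrinks by $N^{k/l}$ on average. The height shrinks by $N^{1+\theta}$, which is why $\theta>k/l$ keeps the mixed differences bounded.

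The qualifying constraints of **GOP** are linear when the $x$-gradient of the Lagrange function is affine in $y$ (Property 8 of Floudas and Visweswaran, 1990). The function $G$ does not have this form. The following substitute leads to bilinear constraints, which do.

**Property 6:** *Let $B=2^q$ with $q\ge1$, and $N=4B$. There are $m=O(q^3)$, a continuous map $Z:\Sigma\to\mathbb R^m$ and a bounded map $\xi:\Sigma\to\mathbb R^{1+m}$ as follows. For each $t\in\mathbb R$ there is $\alpha\in\Sigma$ such that*

$$([\beta]-t)\ \xi(\alpha)\cdot(1,Z(\beta))\ \ge\ \tfrac1{16}\,(2^{12}B)^{-\nu(\alpha,\beta)}\qquad\text{for all }\beta\in\Sigma. \tag{7}$$

**Proof:** See Appendix A.

## 5 The Reformulations

In each of the three problems below, $Y$ is the convex hull of a compact set of *generators*, and $\pi(x,y)=w$. Every $y\in Y$ is thus a mean of finitely many generators. The parameters are chosen in section 6.

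**The balanced form (F1).** Take $X=[0,1]^r$ and the generators

$$(w,z,v)=(w,\ \zeta,\ \varphi(w)+K|\zeta|^2),\qquad (w,\zeta)\in S.$$

There are no constraints $g,h$, and the objective is $f=v+K(|t|^2-2t\cdot z)$.

**The unbalanced form (F2).** Take $X=[0,B]^k$ and the generators

$$(w,z,v)=(w,\ D_l\beta,\ \varphi(w)+K'\Psi(D_l\beta)),\qquad (w,\beta)\in\Omega.$$

There are no constraints $g,h$, and the objective is $f=v+K'\big(G(t,z)-\Psi(z)\big)$.

**The bilinear form (F3).** For $(w,\beta)\in\Omega$, deal $\beta$ into $k$ strings. The generator has the components

$$w,\qquad v=\varphi(w),\qquad \tau_i=[\beta^i],\qquad z^i=Z(\beta^i),\qquad u^i=[\beta^i]Z(\beta^i)\qquad(i=1,\dots,k).$$

With $x=(t,s)\in X=[0,B]^k\times[-1,\bar s]$, the problem is

$$\min\ v+Ms\quad\text{subject to}\quad -s\le\tau_i-t_i\le s,\qquad -s\le u^i_j-t_iz^i_j\le s\quad\text{for all }i,j .$$

Let $\Delta(t,y)$ be the largest of the numbers $|\tau_i-t_i|$ and $|u^i_j-t_iz^i_j|$. The bound $\bar s$ is any number larger than the maximum of $\Delta$.

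## 6 The Attainable Numbers of Connected Variables

**Theorem 1: (Necessity)** *If $\varphi$ has index $r\ge1$, then every stable reformulation of type $(k,l)$ has $k,l\ge1$ and*

$$\frac1k+\frac1l\le\frac2r .$$

**Proof:** Injectivity in Property 2 gives $k,l\ge1$. The maps $t(\cdot)$ and $z(\cdot)$ are bounded and satisfy (4). After they are rescaled into unit cubes, Lemma 1 of Appendix B applies. □

**Theorem 2: (Sufficiency)** *Let $\varphi$ be regular, of index $r\ge1$. Suppose that the positive integers $k,l$ satisfy*

$$\frac1k+\frac1l<\frac2r\qquad\text{or}\qquad k=l=r .$$

*Then $\varphi$ has a stable reformulation of type $(k,l)$, with no constraints other than $x\in X$ and $y\in Y$.*

**Proof:** For $k=l=r$, use (F1). Writing $y$ as a mean of generators gives $f=\mathbb E\varphi(w)+K\mathbb E|\zeta-t|^2$, which is at least $\varphi(\mathbb Ew)$ by (5). Equality holds at each generator with $t=\zeta$. Since $S$ projects onto $W$, Conditions (R) hold.

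In the strict case we may assume $k\le l$, because all the conditions are symmetric in the two blocks. Choose $\theta>k/l$ with $(1+\theta)/k<2/r$. Then choose $B$ so large that Property 5 holds and

$$(RB)^{(1+\theta)/k}\le B^{2/r}. \tag{8}$$

Use (F2) with $K'=K_B/c$. By Property 5(ii) and (iii), $f$ is biconvex and satisfies (2).

Write $y$ as a mean of generators, and let $\alpha$ be an independent copy of the random string $\beta$. Jensen's inequality, Property 5(iv) and (8) give

$$\mathbb E\Psi(D_l\beta)-\Psi(\mathbb ED_l\beta)\ \ge\ \mathbb E\Big[\tfrac12\Psi(D_l\alpha)+\tfrac12\Psi(D_l\beta)-\Psi\big(\tfrac{D_l\alpha+D_l\beta}2\big)\Big]\ \ge\ c\,\mathbb E\,B^{-2\nu(\alpha,\beta)/r}.$$

Since $G\ge0$, averaging (6) over $\alpha$ yields

$$f\ \ge\ \mathbb E\varphi(w)+K_B\,\mathbb E\,B^{-2\nu(\alpha,\beta)/r}\ \ge\ \varphi(\mathbb Ew)$$

for every $t\in X$. At a generator, $t=D_k\beta$ gives $G=0$ and $f=\varphi(w)$. Since $\Omega$ projects onto $W$, Conditions (R) hold with $M=0$. □

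**Corollary:** *For a regular function of index $r\ge1$, the least value of $k$ over all stable reformulations is $\lfloor r/2\rfloor+1$. The least values of $k+l$ and of $kl$ are $2r$ and $r^2$.*

**Proof:** Theorem 1 forces $k>r/2$, and Theorem 2 provides every such $k$ once $l$ is large. The arithmetic and geometric means are at least the harmonic mean, and type $(r,r)$ is attained. □

The minimum of $k$ does not change if one insists on the structure that **GOP** uses.

**Theorem 3: (Bilinear constraints)** *Let $\varphi$ be regular, of index $r\ge1$, and let $r/2<k\le r$. Then $\varphi$ has a stable reformulation of type $(k,l)$ with*

$$l\le C_0\,k\Big(\frac r{2k-r}\Big)^3,$$

*where $C_0$ is an absolute constant, such that:*

*(i) $X$ is a box, $f$ is linear, and each constraint is a linear inequality with at most one added product $t_iz_j$.*

*(ii) Every primal problem is a strictly feasible linear program, and the optimal multipliers are bounded uniformly over $Y$.*

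**Proof:** Use (F3) with $q=\lceil12r/(2k-r)\rceil$ and $B=2^q$. Then $2^{12}B\le B^{2k/r}$, and $l=km$ satisfies the stated bound. Let $A$ bound the $\ell_1$ norm of $\xi$, and put $M=16kAK_B$.

Fix $t$, and write $y$ as a mean of generators. Let $\alpha^i$ be the string that Property 6 assigns to $t_i$, and let $\alpha$ be the string that deals into $\alpha^1,\dots,\alpha^k$. If $\nu(\alpha,\beta)=\nu<\infty$, then $\nu(\alpha^i,\beta^i)=\lfloor\nu/k\rfloor$ for some $i$. All terms in the sum below are nonnegative by (7), so

$$B^{-2\nu(\alpha,\beta)/r}\le16\sum_{i=1}^k([\beta^i]-t_i)\ \xi(\alpha^i)\cdot(1,Z(\beta^i)).$$

The mean of the $i$th term is $\xi(\alpha^i)\cdot(\tau_i-t_i,\ u^i-t_iz^i)\le A\Delta$. By (6), $\varphi(\pi(x,y))\le v+M\Delta$. Since $\operatorname{viol}\ge\Delta-s$, Condition (R)(c) follows, and in particular $f\ge\varphi\circ\pi$ at feasible points.

At a generator, $t=\tau$ and $s=0$ are feasible with value $\varphi(w)$. This proves (a), and (b) holds with $L=1$.

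For fixed $y$, the choice $s=\bar s$ is strictly feasible. An optimal $s$ lies in $[0,\bar s)$, which is interior to its range. The optimal multipliers of the inequalities therefore exist and sum to $M$. □

**Remark:** Problem (F3) meets the hypotheses of the convergence theorem of Floudas and Visweswaran (1990), and the linearity assumption of their Property 8. Theorem 1 gives $l\ge k\cdot r/(2k-r)$. Hence $l$ is optimal up to a constant factor when $k/r$ stays away from $1/2$. For $k=\lfloor r/2\rfloor+1$, the least $l$ with bilinear constraints lies between $r^2/4$ and $C_0r^4$.

**Theorem 4: (Semialgebraic data)** *If $X,Y,f,g,h$ are semialgebraic, then a reformulation of type $(k,l)$, stable or not, has $k\ge r$ and $l\ge r$. Type $(r,r)$ is attained with such data when $\varphi$ is a regular polynomial and $W$ is semialgebraic.*

**Proof:** Two standard facts are used (van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection, and injective semialgebraic maps preserve dimension. By the first, $t(\cdot)$ and $z(\cdot)$ can be chosen semialgebraic. They are injective by Property 2, so the second gives $k,l\ge r$.

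For the converse use (F1). Its set $Y$ is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. □

## 7 Application to the Motivating Example

For $r=7$, Theorems 1 and 2 give the following values.

| Connected variables $k$ | $\le3$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Least $l$ in a stable reformulation | none exists | 28 or 29 | 12 | 9 | 7 |

The pair $(4,28)$ is undecided because its harmonic mean is exactly $7$. By Theorem 3, $k=4$ is also possible with bilinear constraints and a suitable $l$. The number of combinations of bounds then falls from $128$ to $16$. Theorem 4 shows that the dimension count of section 3 is valid for semialgebraic data.

## 8 Conclusions

For quadratic and generic smooth objectives, the attainable numbers of connected variables have been determined off the curve $1/k+1/l=2/r$. The count in one block can be almost halved, although the total over both blocks is never less than $2r$.

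The undecided pairs are those with $(2k-r)(2l-r)=r^2$ and $k\ne l$, of which there are finitely many for each $r$. The exact trade-off for bilinear constraints is also open, and for functions that are not regular only the lower bounds have been proved.

No reduction in total running time is claimed. The formulations with $k<r$ cannot be semialgebraic, and their subproblems and iteration counts may be more expensive. The results show that the number of connected variables measures the difficulty of a problem only when the remaining data are restricted as well.

## Appendix A

**Proof of Property 1:** (i) Let $(\lambda,\mu)$ be optimal multipliers at $y$, with $\ell_1$ norm at most $M$. Then $f+M\operatorname{viol}\ge f+\lambda\cdot h+\mu\cdot g$. The right side is at least the primal optimal value, which is at least $\varphi(\pi(y))$.

(ii) This is the error bound argument of Robinson (1976). By assumption, the convex set

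$$\mathcal C(y)=\{(g(x,y)+p,\ h(x,y)):\ x\in X,\ p\ge0\}$$

has $0$ in its interior. So does the convex hull of finitely many of its points, and these points move continuously with $y$. By compactness of $Y$, all the sets $\mathcal C(y)$ contain a common closed $\|\cdot\|$-ball about $0$, of some radius $\delta>0$.

Suppose that $a=\operatorname{viol}(x,y)>0$. Let $\hat x$ realize the point $-(\delta/a)(g^+(x,y),h(x,y))$ of $\mathcal C(y)$. Then $x'=(\delta x+a\hat x)/(\delta+a)$ is feasible with $y$, and $|x'-x|\le(a/\delta)\operatorname{diam}X$. By convexity, $f(x',y)\le f(x,y)+(a/\delta)(\max f-\min f)$. Since $f(x',y)\ge\varphi(\pi(x',y))$ and $\varphi\circ\pi$ is Lipschitz, (c) follows. □

**Proof of Property 3:** We first find finitely many compact convex sets $W_j$ with union $W$, affine maps $P_j:W\to[0,1]^r$, and $K_0$, such that $\varphi+K_0|P_jw|^2$ is convex on $W_j$.

For a quadratic function, one set suffices, with the projection onto the negative eigenspace. Otherwise, at each $w_0\in W$, project onto eigenvectors for the $r$ smallest eigenvalues. Adding a large multiple of the squared projection makes the Hessian positive definite at $w_0$, and hence on a closed ball about $w_0$. Finitely many of these balls cover $W$, and the $W_j$ are their intersections with $W$. In both cases, scaling and translation put the projections into $[0,1]^r$.

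Let $S$ consist of the points $(w,\zeta)=(w,\ P_jw+(2j,0,\dots,0))$ with $w\in W_j$. Given a measure and $p$, put $V=\mathbb E|\zeta-p|^2$. The translated cubes are at distance at least $1$ from each other. All but a nearest one, of index $j_0$, are therefore at distance at least $1/2$ from $p$. So $\delta=\Pr(j\ne j_0)\le4V$.

Let $\Lambda$ be the Lipschitz constant of $\varphi$ times $\operatorname{diam}W$. If $\delta=1$, the left side of (5) is at most $\Lambda\le4\Lambda V$. Otherwise let $\mathbb E'$ be the mean conditioned on $j=j_0$. Since $|\mathbb Ew-\mathbb E'w|\le\delta\operatorname{diam}W$,

$$\varphi(\mathbb Ew)-\mathbb E\varphi(w)\le(1-\delta)\big[\varphi(\mathbb E'w)-\mathbb E'\varphi(w)\big]+2\Lambda\delta .$$

By convexity on $W_{j_0}$, the bracket is at most $K_0$ times the conditional variance of $\zeta$, and so at most $K_0\mathbb E'|\zeta-p|^2$. The whole expression is at most $(K_0+8\Lambda)V$. A last rescaling puts $\zeta$ into $[0,1]^r$. The set $S$ is semialgebraic if $W$ is. □

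**Proof of Property 5:**

*(a) The valley.* Let $H(u)=\sqrt{1+|u|^2}-1$ on $\mathbb R^k$. Its Hessian is positive definite. Let $\chi$ be a smooth function on $\mathbb R^k\times\mathbb R^k$, supported in $[-\frac14,\frac14]^{2k}$, with $0\le\chi\le1$ and $\chi(0,0)=1$.

Choose $A>0$ so that $2+AH(t-u)-4\chi(t,u)$ is biconvex. This function equals $-2$ at the origin. Choose an integer $R\ge4$ so that it is at most $-3/2$ when $\|t\|,\|u\|\le1/R$. Both $A$ and $R$ depend only on $k$.

Put

$$N=RB,\qquad Q=[-N,N]^{k+l},\qquad \rho=N^{-1-\theta},\qquad \eta=\frac1{2lN^2}.$$

Take $B$ so large that $4+2A\sqrt k\,N\le1/\rho$. Write $z^I=(z_1,\dots,z_k)$. With $e$ ranging over $\{0,\dots,B-1\}^k$, define on $Q$

$$\Phi(t,z)=2+AH(t-z^I)-4\sum_e\chi(t-e,\ z^I-e)+\eta|z|^2 .$$

The bumps have disjoint supports, and $\eta|z|^2\le\frac12$. Therefore:

- $\Phi-\eta|z|^2$ is biconvex, and $\Phi\le3+2A\sqrt k\,N$;
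- $\Phi\ge2$ outside the supports of the bumps;
- $\Phi\le-1$ on each *core* $\{\|t-e\|\le1/R,\ \|z^I-e\|\le1/R\}$.

*(b) The recursion.* Let $\kappa$ be a smooth even convex function with $\kappa(s)=|s|/2$ for $|s|\ge1$, and put

$$\operatorname{smax}(a,b)=\tfrac{a+b}2+\kappa(a-b).$$

This function is convex, and its two partial derivatives are nonnegative with sum $1$. It lies between $\max(a,b)$ and $\max(a,b)+\frac12$, and equals $\max(a,b)$ when $|a-b|\ge1$. Adding a number to both arguments adds that number to the value.

The sets $U_e=\{(t,z)\in Q:\|t-e\|<\frac12,\ \|z^I-e\|<\frac12\}$ are disjoint and relatively open. The map

$$S_e(t,z)=\big(N(t-e);\ \ z_{k+1},\dots,z_l,\ N(z^I-e)\big)$$

sends $U_e$ into $Q$. For a continuous $F:Q\to[0,1/\rho]$, define

$$\mathcal TF=\operatorname{smax}(\Phi,\ \rho F\circ S_e)\ \text{ on }U_e,\qquad \mathcal TF=\Phi\ \text{ elsewhere}.$$

In $U_e$ outside the support of its bump, $\Phi\ge2\ge\rho F\circ S_e+1$, so the two formulas agree. Thus $\mathcal TF$ is continuous, and it is smooth if $F$ is. Its values lie in $[0,1/\rho]$.

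The operator $\mathcal T$ contracts the supremum norm by the factor $\rho$. Hence the smooth functions $G_0=\eta|z|^2$, $G_{j+1}=\mathcal TG_j$ converge uniformly to a fixed point $G\ge0$.

*(c) Proof of (i).* Let $e$ consist of the first $k$ digits of $\beta$, and let $\beta'$ be the rest of the string. The point $(D_k\beta,D_l\beta)$ lies in the core of $e$, and $S_e$ maps it to $(D_k\beta',D_l\beta')$. Since $\Phi\le-1$ there and $G\ge0$,

$$G(D_k\beta,D_l\beta)=\rho\,G(D_k\beta',D_l\beta').$$

As $G$ is bounded, iteration shows that this value is zero.

*(d) Proof of (ii).* Put $\gamma=(1+\theta)l/k>2$, so that $\rho^{l/k}=N^{-\gamma}$. Let $\psi$ satisfy $\psi''(s)=\operatorname{dist}(s,C)^{\gamma-2}$, and define

$$\Psi(z)=\varepsilon\sum_{i=1}^l\rho^{i/k}\psi(z_i).$$

Here $\varepsilon>0$ is so small that $\eta|z|^2-\Psi$ is convex on $[-N,N]^l$. Then $G_0-\Psi$ and $\Phi-\Psi$ are biconvex.

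Regard $\Psi$ as a function on $Q$, and consider $\rho\Psi\circ S_e-\Psi$ on $U_e$. It is a sum of functions of single coordinates of $z$. The terms in $z_i$ cancel for $i>k$. For $i\le k$ the second derivative is

$$\varepsilon\rho^{i/k}\Big[\operatorname{dist}(z_i,\ e_i+C/N)^{\gamma-2}-\operatorname{dist}(z_i,C)^{\gamma-2}\Big].$$

This is nonnegative because $e_i+C/N\subset C$. So $\rho\Psi\circ S_e-\Psi$ is convex. On $U_e$,

$$\mathcal TF-\Psi=\operatorname{smax}\Big(\Phi-\Psi,\ \ \rho(F-\Psi)\circ S_e+(\rho\Psi\circ S_e-\Psi)\Big).$$

The map $S_e$ acts affinely on each block separately. Hence, if $F-\Psi$ is biconvex, so are both arguments, and so is the result. Away from the bumps the function is $\Phi-\Psi$. Convexity along a segment is a local property, so $\mathcal TF-\Psi$ is biconvex on $Q$. Induction and passage to the limit give (ii).

*(e) Proof of (iii).* A first partial derivative of $\rho G_j\circ S_e$ is $\rho$ or $\rho N\le1$ times a first partial derivative of $G_j$. Since smax forms convex combinations of first derivatives, the first derivatives of all the $G_j$ have a common bound.

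For smooth functions $a$ and $b$, the derivative $\partial_{t_p}\partial_{z_i}\operatorname{smax}(a,b)$ is a convex combination of the same derivatives of $a$ and $b$, plus $\kappa''(a-b)\,\partial_{t_p}(a-b)\,\partial_{z_i}(a-b)$. Put $L_j(i)=\max_p\sup_Q|\partial_{t_p}\partial_{z_i}G_j|$. With a constant $C_1$ independent of $j$, it follows that

$$L_{j+1}(i)\le C_1+\rho N\,L_j(i-k)\quad(i>k),\qquad L_{j+1}(i)\le C_1+\rho N^2L_j(l-k+i)\quad(i\le k).$$

For $L_j^*=\max_iN^{i/l}L_j(i)$, both cases give

$$L^*_{j+1}\le C_1N+\rho N^{1+k/l}L_j^*=C_1N+N^{k/l-\theta}L^*_j .$$

Since $\theta>k/l$, the sequence $L^*_j$ is bounded. Integrating the mixed derivatives gives (2) for every $G_j$ with one constant $L$, and hence for $G$.

*(f) Proof of (iv).* Let $\alpha\ne\beta$ and $j=\lfloor\nu(\alpha,\beta)/l\rfloor$. In some coordinate, $z$ and $\hat z$ take values $a<b$ in $C$ whose strings first differ at place $j$. The interval $(a,b)$ contains an interval of length $N^{-j}/2$ that misses $C$. On the middle half of that interval, the distance to $C$ is at least $N^{-j}/8$. Therefore

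$$\tfrac12\psi(a)+\tfrac12\psi(b)-\psi\big(\tfrac{a+b}2\big)=\tfrac12\int_a^b\min(s-a,\ b-s)\,\psi''(s)\,ds\ \ge\ (N^{-j}/8)^\gamma .$$

The other coordinates contribute nonnegative terms. Since $\gamma j\le(1+\theta)\nu(\alpha,\beta)/k$, (iv) holds with $c=\varepsilon(8N)^{-\gamma}$. □

**Proof of Property 6:** Take the vectors $u_a,v_a$ of Lemma 2, and write $s(a,b)=u_a\cdot v_b$. With $\rho=1/32$, define

$$U(\beta)=\sum_j\rho^ju_{\beta_j},\qquad V(\beta)=\sum_j\rho^jv_{\beta_j},\qquad I(\beta)=\sum_{i<j}\rho^{i+j}s(\beta_i,\beta_j).$$

Put $Z=(V,I)$, and

$$J(\alpha,\beta)=U(\alpha)\cdot\big(V(\beta)-V(\alpha)\big)-I(\beta)+I(\alpha).$$

This has the form $\xi(\alpha)\cdot(1,Z(\beta))$ with $\xi$ bounded. Expanding gives

$$J=\sum_{i\ge j}\rho^{i+j}\big[s(\alpha_i,\beta_j)-s(\alpha_i,\alpha_j)\big]+\sum_{i<j}\rho^{i+j}\big[s(\alpha_i,\beta_j)-s(\beta_i,\beta_j)\big].$$

Let $\nu=\nu(\alpha,\beta)<\infty$. All terms with $\min(i,j)<\nu$ vanish. The bracket for $i=j=\nu$ is within $\frac12$ of $\operatorname{sign}(\beta_\nu-\alpha_\nu)$. Every bracket has modulus at most $\frac52$, so the remaining terms have total modulus at most

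$$\tfrac52\rho^{2\nu}\big((1-\rho)^{-2}-1\big)<\tfrac14\rho^{2\nu}.$$

Hence $J$ has the sign of $[\beta]-[\alpha]$, and $|J|\ge\frac14 2^{-10\nu}$.

Given $t$, choose $\alpha$ so that $[\alpha]$ is a point of $C$ nearest to $t$. For $\beta\ne\alpha$, the number $[\beta]-t$ has the sign of $[\beta]-[\alpha]$ and at least half its modulus. So $|[\beta]-t|\ge\frac14(4B)^{-\nu}$, and (7) follows. For $\beta=\alpha$ both sides of (7) vanish. □

## Appendix B

**Lemma 1:** *Let $k,l\ge1$, and let $t:[0,1]^r\to[0,1]^k$ and $z:[0,1]^r\to[0,1]^l$ be arbitrary maps. If*

$$\|v-\hat v\|^2\le C_2\,\|t(v)-t(\hat v)\|\,\|z(v)-z(\hat v)\|$$

*for some $C_2$ and all $v,\hat v$, then $1/k+1/l\le2/r$.*

**Proof:** Fix integers $b\ge3$ and $\mu\ge0$ with $C_2\le b^\mu$, and let $J\ge1$. Entropies $\mathcal H$ are taken to base $b$.

Let $v$ be uniform on the points whose coordinates have $J$ base $b$ digits, all in $\{0,\dots,b-2\}$. For $1\le j\le J$, let $V_j$ record the first $j$ digits of every coordinate. Then $\mathcal H(V_j)=r'j$, where $r'=r\log_b(b-1)$. Because the digit $b-1$ is omitted, points with different $V_j$ are at distance greater than $b^{-j-1}$.

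Let $T_a$ be the cell of side $b^{-a}$ containing $t(v)$, in the nested $b$-adic partitions of the cube. Define $Z_c$ in the same way for $z(v)$. Put $n_j=2j+2+\mu$. Two points with the same $(T_a,Z_c)$ and $a+c=n_j$ are at distance at most $b^{-j-1}$. Therefore

$$V_j\text{ is a function of }(T_a,Z_c)\text{ whenever }a,c\ge0\text{ and }a+c=n_j. \tag{9}$$

Write $E(a,c)=\mathcal H(T_a,Z_c)$, and for $a,c\ge1$ define

$$m(a,c)=E(a,c-1)+E(a-1,c)-E(a,c)-E(a-1,c-1).$$

This is the mutual information of $T_a$ and $Z_c$ given $(T_{a-1},Z_{c-1})$, so it is nonnegative. It will be treated as a mass at the point $(a,c)$. Telescoping in $c$ gives

$$\sum_{c=1}^{d}m(a,c)=[E(a,0)-E(a-1,0)]-[E(a,d)-E(a-1,d)]\le\mathcal H(T_a\mid T_{a-1})\le k. \tag{10}$$

So each row has mass at most $k$. Likewise each column has mass at most $l$.

Summing the identity in (10) over a triangle gives

$$\sum_{a+c\le n_j+1}m(a,c)=\sum_{a=0}^{n_j}E(a,n_j-a)-\sum_{a=1}^{n_j}E(a,n_j+1-a). \tag{11}$$

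The same identity holds with all entropies conditioned on $V_j$, and its left side is then still nonnegative. By (9), conditioning lowers every entropy on the right by exactly $\mathcal H(V_j)$. The first sum has one term more than the second. Consequently

$$\sum_{a+c\le2j+3+\mu}m(a,c)\ \ge\ r'j\qquad(j=1,\dots,J).$$

We can therefore remove from $m$, successively for $j=1,\dots,J$, a portion of mass $r'$ supported on $a+c\le2j+3+\mu$. The sum $m'\le m$ of these portions has total mass $A=r'J$, and

$$\sum(a+c)\,m'(a,c)\le A\,(J+4+\mu).$$

By the row bound, $m'$ gives mass at least $A-ks$ to the set $\{a>s\}$, for every $s\ge0$. Integration over $s$ yields $\sum a\,m'(a,c)\ge A^2/(2k)$. In the same way, $\sum c\,m'(a,c)\ge A^2/(2l)$. Thus

$$\frac{r'J}2\Big(\frac1k+\frac1l\Big)\le J+4+\mu .$$

Let $J\to\infty$, and then $b\to\infty$, so that $r'\to r$. □

The second lemma is a known bound (see Alon *et al*, 2013). A proof is included for completeness.

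**Lemma 2:** *For $B=2^q$ with $q\ge1$, there are vectors $u_a,v_a$ $(0\le a<B)$ of dimension $O(q^3)$ with $|u_a\cdot v_b-\operatorname{sign}(b-a)|\le\frac14$ for all $a,b$, where $\operatorname{sign}0=0$.*

**Proof:** Write $a$ and $b$ with $q$ bits, and index coordinates by the nonempty binary words of length at most $q$. Let $\tilde v_b$ be the indicator vector of the prefixes of $b$. For each prefix of $a$, flip its last bit. Give $\tilde u_a$ the entry $+1$ at the resulting word if the new bit is $1$, and $-1$ otherwise. All other entries are zero.

Only the first differing bit of $a$ and $b$ contributes to the inner product. So $\tilde u_a\cdot\tilde v_b=\operatorname{sign}(b-a)$, and $|\tilde u_a|^2=|\tilde v_b|^2=q$.

By Johnson and Lindenstrauss (1984), for any $P\ge2$ vectors and $0<\delta<\frac12$, some linear map into dimension $O(\delta^{-2}\log P)$ preserves their squared lengths within factors $1\pm\delta$. Apply this to the $2B^2$ vectors $\tilde u_a\pm\tilde v_b$, with $\delta=1/(4q)$. By polarization, each inner product changes by at most $\delta q=\frac14$. □
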